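# Tight Competitive Ratios for Hierarchical Thompson Sampling in Multi-Task Gaussian Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Thompson sampling (HierTS) is called near-optimal because its Bayes regret $\tilde O(m\sqrt n)$, on $m$ tasks of $n$ rounds each, cannot be improved on the hardest action sets. We compare it instead with the Bayes-optimal policy for the same instance. We consider Gaussian linear bandits with fixed dimension, bounded prior signal-to-noise ratio and a task schedule fixed in advance, and we state rates up to logarithmic factors. If the optimal regret per task is at most $\rho\ge1$, then the regret per task of HierTS is at most $\min\{\sqrt n,\,n^{2/5}\rho^{3/5}\}$, and this whole curve is attained. With an additive allowance of one noise unit per task, the worst-case competitive ratio of HierTS is therefore $n^{2/5}$. The matching instances share one prior, whose task covariance is singular. For every fixed prior with positive definite task covariance in dimension at least two, the worst-case ratio over bounded action sets is $n^{1/3}$. Hierarchical BayesUCB is polynomially worse under the singular prior: its worst-case ratio is at least $n^{1/2}$ for every value of its confidence parameter. All lower bounds use at most three actions, which depend on $n$.

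## 1 Introduction

In a stochastic bandit, an agent repeatedly chooses an action and sees a noisy reward. Its regret is the reward it loses by not knowing the best action. When the unknown parameter has a prior, the smallest achievable expected regret is a well-defined benchmark, the regret of the *Bayes-optimal policy*. That policy is rarely computable, and Thompson sampling is the usual substitute. It is natural to ask how much the substitution costs.

We study this question in hierarchical Bayesian bandits [2, 3, 4], where $m$ tasks are drawn from a common distribution with an unknown mean. Guan and Xiong [1] proved a Bayes regret bound $O(m\sqrt{n\log n})$ for HierTS, which is near-optimal in view of the $\Omega(\sqrt n)$ lower bound for the sphere [8]. For finite action sets they proposed HierBayesUCB and gave a gap-dependent logarithmic bound. They also asked whether the bounds are tight for the multi-task problem [1, Remark E.1].

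The optimal regret per task can be as small as $\log^2n$ or as large as $\sqrt n$, depending on the action set. A lower bound for the sphere therefore says little about the instance at hand. To our knowledge, existing results allow the ratio between the regret of HierTS and the optimal regret to be as large as $\tilde O(\sqrt n)$, even for a single task. We determine the exponent of this ratio.

Our contributions are the following, for fixed dimension and up to logarithmic factors.

**(1)** For every compact action set and every Gaussian hierarchy with bounded signal-to-noise ratio, we bound the regret of HierTS in terms of the optimal regret. The resulting competitive ratio is $n^{2/5}$. The bound covers sequential and concurrent schedules without forced exploration.

**(2)** We show that the resulting trade-off is tight at every level of optimal regret, under one fixed prior with a known intercept.

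**(3)** For each fixed prior with positive definite task covariance and $d\ge2$, we show that the worst-case ratio over bounded action sets is $n^{1/3}$.

**(4)** Under the prior in (2), we show that HierBayesUCB has worst-case ratio at least $n^{1/2}$, however its confidence parameter is chosen as a function of $m$ and $n$.

## 2 Related Work

**Worst-Case Bayes Regret Bounds.** Russo and Van Roy [5] proved $\tilde O(d\sqrt n)$ Bayes regret for linear Thompson sampling. Kalkanlı and Özgür [6] improved the logarithmic factor. Zhu, Duchi and Van Roy [7] separated the effects of the prior and the noise, and gave lower bounds for spherical action sets. Multi-task bounds appear in [1, 2, 3, 4], and logarithmic bounds for BayesUCB on finite sets in [9]. None of these upper bounds is expressed through the optimal regret of the given instance.

**Comparisons with the Bayes-Optimal Policy.** For independent arms, Lai [10] identified the optimal Bayes regret asymptotically. Sellke and Valiant [12] proved the conjecture of Guha and Munagala [11] that, with independent arms, Thompson sampling makes at most twice as many mistakes as any policy. Singhvi, Zou and Bhattacharjee [13] obtained a limiting regret ratio between one and two in a high-dimensional model with fresh isotropic Gaussian actions. Meta-learning results such as [16, 17] use a different benchmark, namely the same algorithm run with the true task prior.

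**Informative Suboptimal Actions.** It is known that Thompson sampling and optimistic algorithms neglect actions that are informative but clearly suboptimal. Russo and Van Roy [14] gave Bayesian examples with specially structured priors. Lattimore and Szepesvári [15] showed that the loss in the frequentist $\log n$ coefficient can be arbitrarily large. Our lower bounds for HierTS use this mechanism, and the action set in Theorem 5.3(ii) is a variant of the one in [15]. What is new is the exact polynomial cost under Gaussian priors, and in particular the upper bounds showing that no action set is worse.

## 3 Problem Setting

Write $[m]=\{1,\dots,m\}$ and $\|a\|_M^2=a^\top Ma$, and let $\lambda_1(M)$ be the largest eigenvalue of $M$. The action set $\mathcal A\subset\mathbb R^d$ is compact. Define
$$h(x)=\max_{a\in\mathcal A}\langle a,x\rangle,\qquad \Delta_x(a)=h(x)-\langle a,x\rangle .$$
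Ties are broken by a fixed measurable rule. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(mn)$.

**Hierarchical Gaussian Linear Bandit.** As in [1, 2],
$$\mu_*\sim\mathcal N(\mu_q,\Sigma_q),\qquad \theta_{s,*}\mid\mu_*\sim\mathcal N(\mu_*,\Sigma_0)\ \text{ independently for }s\in[m].$$
The mean $\mu_q$ and the positive semi-definite matrices $\Sigma_q,\Sigma_0$ are known. In round $t$ the agent uses the history $H_t$ of earlier rounds to choose $A_{s,t}\in\mathcal A$ for each task $s\in\mathcal S_t$. It observes $\langle A_{s,t},\theta_{s,*}\rangle$ plus independent $\mathcal N(0,\sigma^2)$ noise.

The schedule $(\mathcal S_t)$ is fixed in advance and contains each task exactly $n$ times. Let $L=\max_t|\mathcal S_t|\le m$. We call a pair $(s,t)$ with $s\in\mathcal S_t$ a *slot*.

We measure rewards in units of $\sigma$, so $\sigma=1$. The *signal-to-noise bound* is any $\nu\ge1$ such that
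$$\|a\|_{\Sigma_0+\Sigma_q}\le\nu\quad\text{for all }a\in\mathcal A. \tag{1}$$

**Bayes Regret and Competitive Ratio.** For a possibly randomized policy $\pi$, define
$$\mathcal{BR}^\pi=\mathbb E\sum_t\sum_{s\in\mathcal S_t}\Delta_{\theta_{s,*}}(A_{s,t}),\qquad \mathcal{BR}^*=\inf_\pi\mathcal{BR}^\pi,\qquad \mathrm{CR}(\pi)=\frac{\mathcal{BR}^\pi}{m+\mathcal{BR}^*}.$$
The infimum is over all policies for the same prior, action set and schedule. The term $m$ is the additive allowance customary in competitive analysis.

## 4 Algorithm

Given $H_t$, the parameter $\theta_{s,*}$ has a Gaussian posterior $\mathcal N(\hat\mu_{s,t},\hat\Sigma_{s,t})$. We analyze the two algorithms of [1] without modification.

**Hierarchical Thompson Sampling.** HierTS [2] draws a hyper-parameter from its posterior, draws each task parameter from its conditional posterior, and plays the best action for each draw. Let $A_{s,*}$ be the best action for $\theta_{s,*}$. Given $H_t$, the vector $(A_{s,t})_{s\in\mathcal S_t}$ has the law of $(A_{s,*})_{s\in\mathcal S_t}$ and is independent of the true parameters. The expected regret in a slot is therefore
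$$r_{s,t}=\mathbb E\langle\theta_{s,*}-\hat\mu_{s,t},A_{s,*}\rangle. \tag{2}$$

**Hierarchical BayesUCB.** Given $\delta\in(0,1)$, HierBayesUCB plays a maximizer of $\langle a,\hat\mu_{s,t}\rangle+\sqrt{2\log(1/\delta)}\,\|a\|_{\hat\Sigma_{s,t}}$.

**Shared and Private Uncertainty.** Write $\mu_*=\mu_q+\Sigma_q^{1/2}\zeta_0$ and $\theta_{s,*}=\mu_*+\Sigma_0^{1/2}\zeta_s$, with independent standard Gaussian vectors $\zeta_0,\dots,\zeta_m$. Given $H_t$, these vectors are jointly Gaussian, and $\zeta_1,\dots,\zeta_m$ are independent given $\zeta_0$. Standardizing $\zeta_0$, and then each $\zeta_s$ given $\zeta_0$, yields
$$\theta_{s,*}=\hat\mu_{s,t}+U_{s,t}z_0+V_{s,t}z_s,\qquad U_{s,t}U_{s,t}^\top+V_{s,t}V_{s,t}^\top=\hat\Sigma_{s,t}. \tag{3}$$
For each $t$, the matrices are determined by $H_t$, and $z_0,\dots,z_m$ are independent $\mathcal N(0,I_d)$ vectors that are independent of $H_t$.

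## 5 Bayes Regret Bounds

Following [1], define the posterior variance of HierTS by
$$\mathcal V_{m,n}=\mathbb E\sum_t\sum_{s\in\mathcal S_t}\|A_{s,t}\|^2_{\hat\Sigma_{s,t}} .$$
The analysis in [1] rests on the inequality $\mathcal{BR}^{\rm TS}\le\sqrt{dmn\mathcal V_{m,n}}$, which follows from (2) by Cauchy–Schwarz for every schedule. Our bounds involve $\mathcal{BR}^*$ as well. Table 1 summarizes their consequences.

**Table 1:** Worst-case competitive ratios in fixed dimension $d\ge2$.

| Result | Algorithm | Worst case taken over | Ratio |
|---|---|---|---|
| Implied by [1, Theorem 5.1] | HierTS | bounded action sets, fixed prior with $\Sigma_0\succ0$ | $\tilde O(n^{1/2})$ |
| Theorems 5.1 and 5.2 | HierTS | action sets and priors with bounded $\nu$ | $\tilde\Theta(n^{2/5})$ |
| Theorem 5.3 | HierTS | bounded action sets, any fixed prior with $\Sigma_0\succ0$ | $\tilde\Theta(n^{1/3})$ |
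| Theorem 5.4 | HierBayesUCB, any $\delta$ | action sets and priors with bounded $\nu$ | $\tilde\Omega(n^{1/2})$ |

### 5.1 Instance-Wise Regret Bound for HierTS

**Theorem 5.1** *(Two-Fifths Law) There is a universal constant $C$ such that, for every prior and compact action set satisfying (1), and every schedule,*
$$\mathcal{BR}^{\rm TS}\le C\nu^3d^2\log^{3/2}(2mn\nu)\,(mn)^{2/5}\,\big(L+\mathcal V_{m,n}+\mathcal{BR}^*\big)^{3/5}.$$
*Moreover, $\mathcal V_{m,n}\le2m\nu^2d\log(1+n\nu^2)$.*

We make three comments.

**(1)** For fixed $d$ and $\nu$, combining the theorem with the square-root bound gives
$$\frac{\mathcal{BR}^{\rm TS}}m\le\tilde O\Big(\min\Big\{\sqrt n,\ n^{2/5}\big(1+\mathcal{BR}^*/m\big)^{3/5}\Big\}\Big). \tag{4}$$
In particular, $\mathrm{CR}(\mathrm{HierTS})=\tilde O(n^{2/5})$.

**(2)** Whenever some policy has regret polynomially below $n^{1/6}$ per task, HierTS has regret polynomially below $\sqrt n$ per task. This needs no gap, margin or curvature condition.

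**(3)** The constant does not depend on the prior mean, the number of actions or any condition number.

### 5.2 Matching Lower Bound for HierTS

Let $\mathsf P_0$ be the prior with $d=2$, $\mu_q=(0,1)$, $\Sigma_q=0$ and $\Sigma_0=\mathrm{diag}(1,0)$. Each task has one unknown standard Gaussian coefficient and a known intercept.

**Theorem 5.2** *(Tightness) There are universal constants $c,C,n_0>0$ with the following property. For $n\ge n_0$ and $1\le\rho\le n^{1/6}$, there are three actions in the unit ball such that, under $\mathsf P_0$, for every $m$ and every schedule,*
$$\mathcal{BR}^*\le Cm\rho\log^3n,\qquad \mathcal{BR}^{\rm TS}\ge\frac{c\,m\,n^{2/5}\rho^{3/5}}{\log n}.$$

The choice $\rho=1$ gives ratio $\tilde\Omega(n^{2/5})$, and $\rho=n^{1/6}$ gives regret $\tilde\Omega(m\sqrt n)$. So the whole curve (4) is attained.

Exchanging $\Sigma_0$ and $\Sigma_q$ makes all tasks identical, and a sequential schedule is then one task of length $mn$. Applying the theorem at that horizon shows that the factor $(mn)^{2/5}$ is also needed when $L+\mathcal V_{m,n}$ is only logarithmic.

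The construction explains the exponent. One action differs from a safe action by about $w$, and it is better with probability about $p=1/(nw^2)$. HierTS tries it about $np$ times and loses about $1/w$. A third action is clearly bad but informative. A few pulls of it settle the comparison unless the parameter is near a tie, and near-ties cost about $p(nw)^{1/3}$ in expectation. This cost equals one at $w=n^{-2/5}$.

### 5.3 Tight Ratio for HierTS under a Fixed Nondegenerate Prior

The preceding instance places a tie between two actions in the far tail of the prior. Under a fixed prior of full rank this does not help, because ties occur on cones through the origin.

**Theorem 5.3** *(Cube-Root Law) Fix $d$, $B>0$ and a prior with $\Sigma_0\succ0$. There are constants $c,C,n_0>0$, depending only on these, such that the following hold for all $n\ge n_0$, all $m$ and all schedules.*

*(i) For every compact action set in the ball of radius $B$,*
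$$\mathcal{BR}^{\rm TS}\le Cn^{1/3}(\log n)^{2d+3}\,(m+\mathcal{BR}^*).$$

*(ii) If $d\ge2$, there are three actions in this ball, depending on $n$, for which*
$$\mathcal{BR}^*\le Cmn^{1/6}\log^2n,\qquad \mathcal{BR}^{\rm TS}\ge cm\sqrt n/\log^4n .$$

Part (ii) includes the centered isotropic priors used in the experiments of [1]. Its constants do not depend on $m$, so sharing data among more tasks does not close the gap.

### 5.4 Lower Bound for HierBayesUCB

**Theorem 5.4** *There are universal constants $c,C,n_0>0$ with the following property. For $n\ge n_0$ and every $\delta\in(0,1)$, there is a set of at most three actions in the unit ball such that, under $\mathsf P_0$, for every $m$ and every schedule,*
$$\mathcal{BR}^*\le Cm\log^3n,\qquad \mathcal{BR}^{\rm UCB}\ge cm\sqrt n/\log^{3/2}n .$$

On these instances HierTS has regret $\tilde O(mn^{2/5})$ by Theorem 5.1, so it beats HierBayesUCB by a polynomial factor. This is consistent with the logarithmic bound of [1, Theorem 5.2], which contains an inverse gap and a term proportional to $mn\delta$.

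### 5.5 Technical Novelties

As in [18], we view the optimal action as the gradient of the convex function $h$. The upper bounds need three further steps.

**(1) Information has a price.** Suppose an action is very informative and has a small gap. A small perturbation of the parameter then makes some very informative action optimal, so Thompson sampling already plays such actions. Lemma A.2 makes this precise. It bounds the information collected by any policy in terms of that policy's regret and the posterior variance of HierTS.

**(2) A clipped score identity.** We apply the score identity behind the van Trees inequality [19] to a clipped version of the optimal action. Lemma A.3 then bounds the regret of HierTS in a slot by a clipping error, the competitor's regret in that slot, and the competitor's information. Balancing the three terms gives the exponent $2/5$.

**(3) Cells adapted to the gaps.** For the exponent $1/3$, we use convex neighborhoods on which all gaps are nearly constant, in the spirit of Macbeath regions [20]. The curvature of $h$ on a cell bounds the regret of every policy from below and the regret of HierTS from above.

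## 6 Conclusions

For Gaussian linear bandits of fixed dimension and bounded signal-to-noise ratio, we determined how much regret HierTS can have, up to logarithmic factors, given an upper bound on the optimal regret. Its worst-case competitive ratio is $\tilde\Theta(n^{2/5})$. Under each fixed prior with $\Sigma_0\succ0$ and $d\ge2$, the worst case over bounded action sets is $\tilde\Theta(n^{1/3})$. The worst-case ratio of HierBayesUCB is $\tilde\Omega(n^{1/2})$. The sharp dependence on the dimension remains open.

# APPENDIX

Throughout, $Z$ and $Z'$ are independent $\mathcal N(0,I_d)$ vectors. Given $\tau\in(0,1/2]$, fix $\gamma\ge d$ such that
$$\mathbb E\big[(1+\|Z\|^3)\mathbf 1\{\|Z\|^2>\gamma/2\}\big]\le\tau. \tag{5}$$
Since $\mathbb Ee^{\|Z\|^2/4}=2^{d/2}$, we can take $\gamma=O(d+\log(1/\tau))$. Put $\alpha=\sqrt{2\pi\gamma}$.

We also use two standard facts [21, Chapters 14–15]. Let $\mathbb P$ and $\mathbb P'$ be the laws of the trajectory of one policy under two parameter values. First, $\mathrm{KL}(\mathbb P\|\mathbb P')$ is half the $\mathbb P$-expected sum of the squared differences between the mean rewards of the played actions. Second, the Bretagnolle–Huber inequality states that
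$$\int\min(d\mathbb P,d\mathbb P')\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}. \tag{6}$$

## A Proofs for the Instance-Wise Regret Bound of HierTS

**Lemma A.1** *Let $x_t=\sum_{s\in\mathcal S_t}\|U_{s,t}^\top A_{s,t}\|^2$ and $\Gamma=3\nu^2d\log(1+mn\nu^2)$. On every trajectory and for every task $s$,*
$$\sum_{t:\,s\in\mathcal S_t}\|A_{s,t}\|^2_{\hat\Sigma_{s,t}}\le2\nu^2d\log(1+n\nu^2)\le\Gamma,\qquad \sum_t\min\{x_t,1\}\le\Gamma .$$

***Proof.*** Both claims are elliptical potential arguments. Let $\Sigma=\Sigma_0+\Sigma_q$, and let $b_j$ be $\Sigma^{1/2}$ times the $j$-th action in task $s$. Discarding the observations of other tasks can only increase the posterior covariance. So the $j$-th term of the first sum is at most
$$y_j=b_j^\top\Big(I+\sum_{i<j}b_ib_i^\top\Big)^{-1}b_j\le\nu^2 .$$
Now use $y_j\le2\nu^2\log(1+y_j)$ and $\prod_j(1+y_j)=\det(I+\sum_jb_jb_j^\top)\le(1+n\nu^2)^d$.

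For the second claim, let $\Lambda_t$ be the inverse posterior covariance of $\zeta_0$. By (3), the rewards of round $t$ equal known constants plus $\langle U_{s,t}^\top A_{s,t},z_0\rangle$ plus independent Gaussian noises of variance at most $2\nu^2$. Hence
$$\log\frac{\det\Lambda_{t+1}}{\det\Lambda_t}\ge\log\Big(1+\frac{x_t}{2\nu^2}\Big)\ge\frac{\min\{x_t,1\}}{3\nu^2}.$$
We have $\Lambda_1=I$. The final precision is at most what it would be if $\zeta_1,\dots,\zeta_m$ were known, which is at most $(1+mn\nu^2)I$. Summing over $t$ proves the claim. $\square$

A *family* is a collection of affine functions $z\mapsto c_a+\langle b_a,z\rangle$ on $\mathbb R^d$, depending continuously on $a\in\mathcal A$, with $\|b_a\|\le\nu$. Write $g(z)$ for their maximum and $\Delta(z,a)=g(z)-c_a-\langle b_a,z\rangle$ for the gap. For almost every $z$, every maximizer has slope $\nabla g(z)$.

**Lemma A.2** *For any family, let $\psi(z)=\sup_a(\|b_a\|-\alpha\Delta(z,a))_+$. Then*
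$$\mathbb E\psi(Z)^2\le11d\big(\mathbb E\|\nabla g(Z)\|^2+\nu^2\tau\big),\qquad \|b_a\|^2\le2\alpha\nu\Delta(z,a)+\psi(z)^2\ \text{ for all }a,z.$$

***Proof.*** Fix $z$ and let $z'=z+Z'/\sqrt\gamma$. By convexity,
$$\langle b_a,Z'\rangle/\sqrt\gamma-\Delta(z,a)\le g(z')-g(z)\le\langle\nabla g(z'),Z'\rangle/\sqrt\gamma .$$
Thus $\langle b_a,Z'\rangle_+\le\sqrt\gamma\,\Delta(z,a)+\|\nabla g(z')\|\|Z'\|$. The left side has mean $\|b_a\|/\sqrt{2\pi}$. Taking expectations and applying Cauchy–Schwarz gives
$$\psi(z)^2\le2\pi d\,\mathbb E\|\nabla g(z+Z'/\sqrt\gamma)\|^2 .$$
The vector $Z+Z'/\sqrt\gamma$ has law $\mathcal N(0,(1+1/\gamma)I)$. On the ball of radius $\sqrt\gamma$, its density is at most $\sqrt e$ times the standard one. It leaves this ball with probability at most $\tau$. Since $2\pi\sqrt e<11$, the first claim follows.

For the second claim, multiply $\|b_a\|\le\alpha\Delta+\psi$ by $\|b_a\|$ to obtain $\|b_a\|^2\le\alpha\nu\Delta+\|b_a\|^2/2+\psi^2/2$. $\square$

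Now consider the following experiment. Let $z\sim\mathcal N(0,I_d)$, and fix families numbered $0,\dots,J$, with maxima $g_j$ and gaps $\Delta_j$. A learner has a random seed independent of $z$ and of the noise. For $j=1,\dots,J$, it picks $a_j$ from family $j$ and observes its value at $z$ plus fresh $\mathcal N(0,1)$ noise $\varepsilon_j$. It then picks $a_0$ from family $0$. Put $\rho_j=\mathbb E\Delta_j(z,a_j)$ and $v_j=\mathbb E\|\nabla g_j(z)\|^2$.

**Lemma A.3** *For every learner, every $W>0$ and every $P\ge d$,*
$$\begin{aligned}\mathbb E\langle z,\nabla g_0(z)\rangle\le{}&\sqrt\gamma\,\mathbb E\min\Big\{\nu,\frac{\|\nabla g_0(z)\|^2}W\Big\}+2P\gamma\rho_0+5P\nu\tau\\&+W\sqrt{\frac2P}\sum_{j=1}^J\big[2\alpha\nu\rho_j+11d(v_j+\nu^2\tau)\big].\end{aligned}$$

***Proof.*** Write $g=g_0$, and let $b_j$ be the slope of $a_j$.

**(1) Clipping.** Let $T(x)=x/\sqrt{1+\|x\|^2/W^2}$. Its Jacobian is symmetric, with $0\preceq DT\preceq I$. Also $\|T(x)\|\le W$ and $\|x-T(x)\|\le\min\{\|x\|,\|x\|^2/W\}$. By (5),
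$$\mathbb E\langle z,\nabla g-T(\nabla g)\rangle\le\sqrt\gamma\,\mathbb E\min\{\nu,\|\nabla g\|^2/W\}+\nu\tau. \tag{7}$$

**(2) The score identity.** Let $\mathcal F$ be generated by the seed and the observations. Given $\mathcal F$, the vector $z$ has law $\mathcal N(\bar z,\Lambda^{-1})$, where
$$\Lambda=I+\sum_{j=1}^Jb_jb_j^\top,\qquad \xi:=\Lambda(z-\bar z)=z-\sum_{j=1}^Jb_j\varepsilon_j .$$
Since $\mathbb E[b_j\varepsilon_j\mid z]=0$, we have
$$\mathbb E\langle z,T(\nabla g(z))\rangle=\mathbb EM,\qquad M:=\mathbb E[\langle\xi,T(\nabla g(z))\rangle\mid\mathcal F].$$

**(3) Two bounds on $M$.** Let $X=\sum_{j=1}^J\|b_j\|^2$ and $r'=\mathbb E[\langle z-\bar z,\nabla g(z)\rangle\mid\mathcal F]\ge0$. We claim that
$$M\le W\sqrt{d+X},\qquad M\le(1+X)\,r'. \tag{8}$$
The first bound holds because $\mathbb E[\|\xi\|^2\mid\mathcal F]=\operatorname{Tr}\Lambda=d+X$. For the second, suppose first that $g$ is smooth and convex, with bounded gradient and Hessian. Gaussian integration by parts and $\Lambda\preceq(1+X)I$ give
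$$M=\mathbb E[\operatorname{Tr}(DT\,\nabla^2g)\mid\mathcal F]\le\mathbb E[\operatorname{Tr}\nabla^2g\mid\mathcal F]\le(1+X)\,\mathbb E[\operatorname{Tr}(\Lambda^{-1}\nabla^2g)\mid\mathcal F]=(1+X)r'.$$
The general case follows by mollifying $g$, since the gradients stay bounded and converge almost everywhere.

Use the second bound in (8) when $X\le P$, and the first when $X>P$. This gives
$$M\le2Pr'+W\sqrt{2/P}\,X. \tag{9}$$

**(4) Bounding $r'$.** Let $\bar b$ be the slope of a maximizer at $\bar z$, and set
$$G(u)=g(\bar z+\Lambda^{-1/2}u)-g(\bar z)-\langle\bar b,\Lambda^{-1/2}u\rangle .$$
Then $0\le G(u)\le2\nu\|u\|$. Integration by parts and (5) give
$$r'=\mathbb E_Z\langle Z,\nabla G(Z)\rangle=\mathbb E_Z[(\|Z\|^2-d)G(Z)]\le\gamma\,\mathbb E_ZG(Z)+2\nu\tau .$$
Moreover, $\mathbb E_ZG(Z)=\mathbb E[g(z)\mid\mathcal F]-g(\bar z)\le\mathbb E[\Delta_0(z,a_0)\mid\mathcal F]$. Hence $\mathbb Er'\le\gamma\rho_0+2\nu\tau$.

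Finally, Lemma A.2 bounds $\mathbb EX$ by the sum in the statement. Taking expectations in (9) and adding (7) finishes the proof. $\square$

***Proof of Theorem 5.1.*** The bound on $\mathcal V_{m,n}$ follows from Lemma A.1. Let $N=mn$ and $\tau=1/(2N\nu^2)$.

Run HierTS and an arbitrary policy $\pi$ on the same task parameters, with independent noises and seeds. The symbols $H_t$, $A_{s,t}$ and $\hat\Sigma_{s,t}$ refer to HierTS. Let $\rho_{s,t}$ be the expected regret of $\pi$ in slot $(s,t)$, and define
$$u_{s,t}=\mathbb E\|A_{s,t}\|^2_{\hat\Sigma_{s,t}},\qquad Q_s=\sum_{t:\,s\in\mathcal S_t}\big[2\alpha\nu\rho_{s,t}+11d(u_{s,t}+\nu^2\tau)\big],\qquad Q=\sum_sQ_s .$$
Posterior covariances decrease with time. So for every slot $(s',t')$ with $t'\le t$,
$$\mathbb E\|U_{s',t}^\top A_{s',*}\|^2+\mathbb E\|V_{s',t}^\top A_{s',*}\|^2\le\mathbb E\|A_{s',*}\|^2_{\hat\Sigma_{s',t'}}=u_{s',t'}. \tag{10}$$
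By (2) and (3),
$$r_{s,t}=\mathbb E\langle z_s,V_{s,t}^\top A_{s,*}\rangle+\mathbb E\langle z_0,U_{s,t}^\top A_{s,*}\rangle .$$
We bound the two parts separately, for $W>0$ and $P\ge d$ to be chosen.

**(1) The private part.** Fix $(s,t)$, and condition on $H_t$ and on all $z_j$ with $j\ne s$. The mean rewards in task $s$ form a family in $z_s$, with slopes $V_{s,t}^\top a$. The other task parameters are now constants, so their noises can be treated as part of the seed of $\pi$.

Apply Lemma A.3 to $\pi$, with slot $(s,t)$ as family $0$, the earlier slots of task $s$ as the other families, and clipping level $mW$. Removing the conditioning and using (10) gives
$$\mathbb E\langle z_s,V_{s,t}^\top A_{s,*}\rangle\le\frac{\sqrt\gamma\,u_{s,t}}{mW}+2P\gamma\rho_{s,t}+5P\nu\tau+mW\sqrt{2/P}\,Q_s .$$
Since $\mathcal V_{m,n}\le m\Gamma$, the sum over all slots is at most
$$\sqrt\gamma\,\Gamma/W+2P\gamma\,\mathcal{BR}^\pi+5NP\nu\tau+NW\sqrt{2/P}\,Q. \tag{11}$$

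**(2) The shared part.** Now condition on $H_t$ and $z_1,\dots,z_m$. The mean rewards in each task $s'$ form a family in $z_0$, with slopes $U_{s',t}^\top a$. Apply Lemma A.3 with slot $(s,t)$ as family $0$, all slots of earlier rounds as the other families, and clipping level $W$. By (10),
$$\mathbb E\langle z_0,U_{s,t}^\top A_{s,*}\rangle\le\sqrt\gamma\,\mathbb E\min\{\nu,\|U_{s,t}^\top A_{s,*}\|^2/W\}+2P\gamma\rho_{s,t}+5P\nu\tau+W\sqrt{2/P}\,Q .$$
In the first term on the right we may replace $A_{s,*}$ by $A_{s,t}$. Also,
$$\sum_{s\in\mathcal S_t}\min\{\nu,\|U_{s,t}^\top A_{s,t}\|^2/W\}\le\min\{L\nu,x_t/W\}\le(L\nu+1/W)\min\{x_t,1\}.$$
By Lemma A.1, the shared parts sum to at most (11) plus $\sqrt\gamma\,\Gamma L\nu$.

**(3) Choosing the parameters.** Let $D=L+\mathcal V_{m,n}+\mathcal{BR}^\pi$. Then $Q\le11\gamma\nu D$, and the two parts together give
$$\mathcal{BR}^{\rm TS}\le\sqrt\gamma\,\Gamma\nu L+\frac{2\sqrt\gamma\,\Gamma}W+5P\gamma D+\frac{32\gamma\nu NWD}{\sqrt P}.$$
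If $D\le N$, take $W=N^{-2/5}D^{-3/5}$ and $P=d(N/D)^{2/5}$. Since $L\le N^{2/5}D^{3/5}$, we obtain
$$\mathcal{BR}^{\rm TS}\le\big(3\sqrt\gamma\,\Gamma\nu+5d\gamma+32\gamma\nu\big)N^{2/5}D^{3/5}.$$
The bracket is $O(\nu^3d^2\log^{3/2}(2N\nu))$. If $D>N$, the claim follows from $r_{s,t}\le\nu\sqrt d$. Taking the infimum over $\pi$ completes the proof. $\square$

## B Proofs for the Upper Bound under a Fixed Nondegenerate Prior

Rescaling actions and parameters in opposite directions, we may assume $B=1$. In this appendix, $C$ may change from line to line and depends only on $d$ and the rescaled prior. We write $|K|$ for the volume of $K$. Define
$$K_\epsilon(x)=\{u:\ \|u\|\le1,\ |\langle a,u\rangle|\le\Delta_x(a)+\epsilon\ \text{ for all }a\in\mathcal A\},$$
$$S(x,u)=h(x+u)+h(x-u)-2h(x)\ge0 .$$
The cell $K_\epsilon(x)$ is a symmetric convex body.

If $u\in\lambda K_\epsilon(x)$ with $0<\lambda\le1$, then
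$$|h(x+u)-h(x)|=\big|\max_a\{\langle a,u\rangle-\Delta_x(a)\}\big|\le\lambda\epsilon. \tag{12}$$
For $y\in x+K_\epsilon(x)/8$, this gives $|\Delta_y(a)-\Delta_x(a)|\le(\Delta_x(a)+\epsilon)/4$ for every $a$. Consequently,
$$\tfrac34K_\epsilon(x)\subseteq K_\epsilon(y)\subseteq\tfrac54K_\epsilon(x). \tag{13}$$

**Lemma B.1** *Fix a single-task policy, and let $f(y)$ be one plus its expected $n$-round regret when the parameter is $y$. Let $n^{-1/2}\le\epsilon\le1$ and $K=K_\epsilon(x)$. Then, for every $u\in K/32$,*
$$S(x,u)\le\frac{C\epsilon^{4/3}}{|K|}\int_{x+K/8}f(y)\,dy .$$

***Proof.*** Let $k=\lceil\epsilon^{-2}\rceil\le n$ and $M=\lceil\epsilon^{-1/3}\rceil$. Fix $v\in3K/32$ and put $v'=v/M$.

**(1) Short differences.** Suppose that $y_\pm=y\pm v'$ both lie in $x+K/8$. By (13), $v$ belongs to both $K_\epsilon(y)$ and $K_\epsilon(y_+)$. Hence $S(y,v')\le2\epsilon/M$ by (12), and
$$\langle a,v\rangle^2\le\min\{1,\Delta_{y_+}(a)+\epsilon\}^2\le2\Delta_{y_+}(a)+2\epsilon^2 .$$
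Since $k\epsilon^2\le2$, the divergence between the first $k$ rounds under $y_+$ and under $y_-$ satisfies $\mathrm{KL}\le8f(y_+)/M^2$.

Every action has $\Delta_{y_+}(a)+\Delta_{y_-}(a)\ge S(y,v')$. So (6) gives $f(y_+)+f(y_-)\ge\frac k2S(y,v')(1-\mathrm{KL})$. Rearranging,
$$S(y,v')\le\frac2k\big(f(y_+)+f(y_-)\big)+\frac{16\epsilon}{M^3}f(y_+)\le18\epsilon^2\big(f(y_+)+f(y_-)\big). \tag{14}$$

**(2) Long differences.** Second differences satisfy the identity
$$S(y,v)=\sum_{|j|<M}(M-|j|)\,S(y+jv',v'),$$
and the weights sum to $M^2$. Let $Y$ be uniform on $K/32$. All points $x+Y+jv'$ with $|j|\le M$ lie in $x+K/8$. By (14),
$$\mathbb ES(x+Y,v)\le36M^2\epsilon^2\,\frac{32^d}{|K|}\int_{x+K/8}f\le\frac{C\epsilon^{4/3}}{|K|}\int_{x+K/8}f. \tag{15}$$

**(3) Removing the average.** Let $a$ be optimal at $x$, and put $h_0(u)=h(x+u)-h(x)-\langle a,u\rangle$. This function is convex and nonnegative, and it vanishes at $0$. Let its maximum on $K/32$ be $\bar h$, attained at $u_1$. Then $S(x,u)\le2\bar h$ for all $u\in K/32$.

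Jensen's inequality and convexity give $\mathbb Eh_0(Y+3u_1)\ge h_0(3u_1)\ge3\bar h$. Therefore
$$\mathbb ES(x+Y,3u_1)\ge3\bar h+0-2\bar h=\bar h .$$
Applying (15) with $v=3u_1$ proves the lemma. $\square$

***Proof of Theorem 5.3(i).*** Take $\nu^2=\max\{1,\lambda_1(\Sigma_0+\Sigma_q)\}$ and $\tau=n^{-2}$. Set
$$\beta=\alpha\nu\sqrt\gamma=O(\log n),\qquad \eta=\frac1{32\beta},\qquad R=1+\|\mu_q\|+\nu\sqrt\gamma=O(\sqrt{\log n}).$$

**(1) A single-task competitor.** Let $\pi$ be any multi-task policy. Some task has expected regret at most $\mathcal{BR}^\pi/m$. By averaging, there is a $\mu$ with $\|\mu-\mu_q\|\le1$ such that this task has expected regret at most $C\mathcal{BR}^\pi/m$ given $\mu_*=\mu$.

Simulating the other tasks from $\mathcal N(\mu,\Sigma_0)$ turns $\pi$ into a single-task policy $\pi'$. The density of $\mathcal N(\mu,\Sigma_0)$ is bounded below on the unit ball. So the regret of $\pi'$ has integral at most $C\mathcal{BR}^\pi/m$ over that ball.

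Now divide each reward by $R$, add independent $\mathcal N(0,1-R^{-2})$ noise, and pass the result to $\pi'$. The regret of this new policy at $y$ is $R$ times the regret of $\pi'$ at $y/R$. Its function $f$ therefore satisfies
$$I:=\int_{\|y\|\le R}f(y)\,dy\le CR^{d+1}(1+\mathcal{BR}^\pi/m). \tag{16}$$

For each level $\epsilon\in\mathcal D:=\{2^{-j}:j\ge0\}\cap[n^{-1/2},1]$, define
$$F_\epsilon(x)=\epsilon^{4/3}\int_{\|y\|\le R}f(y)\,\frac{\mathbf 1\{x\in y+3\beta K_\epsilon(y)\}}{|K_\epsilon(y)|}\,dy .$$
Each task parameter has a bounded marginal density. By Fubini's theorem,
$$\mathbb EF_\epsilon(\theta_{s,*})\le C\beta^d\epsilon^{4/3}I. \tag{17}$$

**(2) Regret as a second difference.** Fix any task, omit its index, and write $\theta$ for its parameter. Fix a round $t$ in which it is played. Given $H_t$, let $\theta'$ be an independent copy of $\theta$.

The function $\varphi(\lambda)=\mathbb Eh(\hat\mu_t+\lambda\hat\Sigma_t^{1/2}Z)$ is convex, and by (2) it has subgradient $r_t$ at $\lambda=1$. Since $\sqrt{1+\eta^2}\ge1+\eta^2/3$,
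$$r_t\le\frac3{\eta^2}\Big(\varphi\big(\sqrt{1+\eta^2}\big)-\varphi(1)\Big)=\frac3{2\eta^2}\,\mathbb ES\big(\theta',\eta\hat\Sigma_t^{1/2}Z'\big). \tag{18}$$

**(3) Choosing a level.** Define
$$\psi_t(x)=\sup_a\big(\|a\|_{\hat\Sigma_t}-\alpha\Delta_x(a)\big)_+\le\nu,\qquad v_t=\mathbb E\big[\|A_t\|^2_{\hat\Sigma_t}\mid H_t\big].$$
Let $\epsilon_t$ be the smallest $\epsilon\in\mathcal D$ with $\psi_t(\theta')\le\nu\epsilon$. For every $\epsilon\in\mathcal D$,
$$\mathbb P(\epsilon_t=\epsilon\mid H_t)\le C(v_t+1/n)/\epsilon^2. \tag{19}$$
For the smallest level, this holds because $\epsilon^2\le4/n$. For the other levels, it follows from Lemma A.2 and Markov's inequality.

Let $\mathcal E_t=\{\hat\Sigma_t^{1/2}u:\|u\|^2\le\gamma\}$ and $K=K_{\epsilon_t}(\theta')$. We have $\|a\|_{\hat\Sigma_t}\le\alpha\Delta_{\theta'}(a)+\nu\epsilon_t$ for all $a$, and $\lambda_1(\hat\Sigma_t)\le\nu^2$. Hence $\mathcal E_t\subseteq\beta K$.

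With probability at least $1-4\tau$,
$$\theta,\theta'\in\hat\mu_t+\mathcal E_t,\qquad\|\theta'\|\le R-1,\qquad\|Z'\|^2\le\gamma .$$
On this event, $\eta\hat\Sigma_t^{1/2}Z'\in K/32$ and $\theta-\theta'\in2\beta K$. By (13), every $y\in\theta'+K/8$ then satisfies
$$\|y\|\le R,\qquad\theta\in y+3\beta K_{\epsilon_t}(y),\qquad|K_{\epsilon_t}(y)|\le(5/4)^d|K| .$$
Lemma B.1 therefore gives $S(\theta',\eta\hat\Sigma_t^{1/2}Z')\le CF_{\epsilon_t}(\theta)$ on this event.

In all cases $S\le2\eta\nu\|Z'\|$. By Cauchy–Schwarz, the complementary event contributes at most $C\beta/n$ to (18).

**(4) Summation.** Given $H_t$, both $\epsilon_t$ and $A_t$ are independent of $\theta$. So (18) and (19) imply
$$r_t\le\frac{C\beta}n+C\beta^2\sum_{\epsilon\in\mathcal D}\epsilon^{-2}\,\mathbb E\Big[F_\epsilon(\theta)\big(\|A_t\|^2_{\hat\Sigma_t}+1/n\big)\Big].$$
Sum over the $n$ rounds of the task. By Lemma A.1, $\sum_t\|A_t\|^2_{\hat\Sigma_t}\le C\log n$ on every trajectory. Using (17) and $\sum_{\epsilon\in\mathcal D}\epsilon^{-2/3}\le Cn^{1/3}$, the regret of the task is at most
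$$C\beta+C\beta^{d+2}n^{1/3}I\log n .$$
Insert (16), sum over tasks, and take the infimum over $\pi$. The power of $\log n$ is $(3d+7)/2\le2d+3$. $\square$

## C Proofs for the Lower Bounds

Throughout, $n$ is large and $\ell=\sqrt{\log n}$. Our competing policies treat the tasks separately and use the following test.

**Sign test.** Suppose we can draw independent Gaussian samples of an unknown number $u$, with standard deviation at most $\varsigma$. Put $\omega=3\varsigma\ell$ and fix a budget $k\le n$. Sample until the mean of the first $j$ samples exceeds $\omega/\sqrt j$ in absolute value, or until $j=k$. Then report the sign of that mean.

With probability at least $1-2n^{-3}$, all these sample means are within $\omega/\sqrt j$ of $u$. On that event:

- The test uses at most $J_k(u)=\min\{k,1+4\omega^2/u^2\}$ samples.
- It can err only if it exhausts its budget and $|u|\le\omega/\sqrt k$.

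We will also use
$$\int_{\mathbb R}\min\{k,4\omega^2/u^2\}\,du=8\omega\sqrt k. \tag{20}$$

### C.1 Instances with a Known Intercept

Under $\mathsf P_0$ the tasks are independent, and both algorithms treat them separately. So it suffices to consider one task, with $\theta=(x,1)$ and $x\sim\mathcal N(0,1)$. For $2\le z\le\ell$ and $0<w\le1/(2\ell)$, consider the actions
$$a_0=(0,0),\qquad a_1=w(1,-z),\qquad a_2=\Big(\frac1{8\ell},-\frac12\Big).$$
They lie in the unit ball. With $u=x-z$, their mean rewards are $0$, $wu$ and $x/(8\ell)-1/2$.

**Lemma C.1** *If $w\ge n^{-1/2}$, some policy has Bayes regret at most $C\big(1+e^{-z^2/2}(nw)^{1/3}\big)\log^3n$.*

***Proof.*** Pulls of $a_2$ give samples of $u$ with standard deviation $8\ell$, so $\omega=24\log n$. Run the sign test with $k=\lceil(nw)^{2/3}\rceil$. Afterwards, play $a_1$ if the reported sign is positive, and $a_0$ otherwise.

Failure of the sample-mean bounds and the event $|x|>4\ell$ together contribute $O(1)$. When $|x|\le4\ell$, one of $a_0,a_1$ is optimal, and the gap of $a_2$ is at most $3$. The remaining regret is therefore at most
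$$3\,\mathbb EJ_k(u)+nw\,\mathbb E\big[|u|\mathbf 1\{|u|\le\omega/\sqrt k\}\big].$$
On $|u|\le1/z$, the density of $u$ is at most $2e^{-z^2/2}$. Also $\omega/\sqrt k\le1/z$ for large $n$. By (20), the display is at most
$$3(1+4\omega^2z^2)+Ce^{-z^2/2}\big(\omega\sqrt k+nw\omega^2/k\big),$$
which proves the lemma. $\square$

**Lemma C.2** *Let $k_0=\lfloor(zw)^{-2}\rfloor$. There is an event $E$ of probability at least $1/4$, determined by $x$ and the noise sequence of $a_1$, on which $u\le-1$ and the following holds. After at most $k_0$ pulls of $a_1$ and no pull of $a_2$, the posterior mean of $u$ divided by its posterior standard deviation is at least $-z-3/z$.*

***Proof.*** Let $\Xi_j$ be the sum of the first $j$ noises of $a_1$, and define
$$E=\{-z\le u\le-1\}\cap\Big\{\min_{j\le k_0}\Xi_j\ge-2\sqrt{k_0}\Big\}.$$
The two events are independent. The first has probability at least $1/3$. The second has probability at least $3/4$ by Kolmogorov's inequality. On $E$, the ratio after $j\le k_0$ pulls is
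$$\frac{-z+jw^2u+w\,\Xi_j}{\sqrt{1+jw^2}}\ge-z\sqrt{1+z^{-2}}-\frac2z\ge-z-\frac3z.\qquad\square$$

***Proof of Theorem 5.2.*** Take $w=n^{-2/5}\rho^{-3/5}\in[n^{-1/2},n^{-2/5}]$ and $z^2=4+2\log(nw^2)$. Then $2\le z\le\ell$ and
$$e^{-z^2/2}(nw)^{1/3}=e^{-2}n^{-2/3}w^{-5/3}=e^{-2}\rho .$$
Lemma C.1 gives the bound on $\mathcal{BR}^*$.

In each round, HierTS plays $a_2$ with the prior probability that $a_2$ is optimal. This is at most $\mathbb P(x\ge4\ell)\le n^{-8}$. So with probability at least $1-n^{-7}$, it never plays $a_2$.

Write its sample of $u$ in round $t$ as the posterior mean plus $G_t$ posterior standard deviations. The $G_t$ are independent standard Gaussians, independent of $E$. The number of rounds with $G_t>z+3/z$ is binomial, with mean at least
$$cne^{-z^2/2}/z\ge c'k_0 .$$
Since $k_0\to\infty$, this number is at least $c'k_0/2$ with probability at least $1/2$.

Suppose that this event and $E$ both occur, and that $a_2$ is never played. This has probability at least $1/8-n^{-7}$. By Lemma C.2, HierTS then plays $a_1$ in every such round until it has played it $k_0$ times. Each pull costs at least $w$. The Bayes regret is thus at least $c''wk_0\ge c'''/(w\log n)$. $\square$

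***Proof of Theorem 5.4.*** Let $\beta_\delta=\sqrt{2\log(1/\delta)}$.

**(1) The case $\beta_\delta<\ell$.** Use all three actions, with $z=\ell$ and $w=1/(2\ell)$. Their initial indices are $0$, $w(\beta_\delta-z)<0$ and $\beta_\delta/(8\ell)-1/2<0$. The algorithm plays $a_0$, learns nothing, and keeps playing $a_0$. Its regret is at least
$$nw\,\mathbb Eu_+\ge c\,nw\,e^{-z^2/2}/z^2\ge c'\sqrt n/\log^{3/2}n .$$
By Lemma C.1, the optimal regret is at most $C\log^3n$.

**(2) The case $\beta_\delta\ge\ell$.** Use only $a_0$ and $a_1$, with $z=\ell-4/\ell$ and $w=1/(z\sqrt n)$. Then $k_0=n$, and $z+3/z<\ell$ for large $n$. On the event $E$ of Lemma C.2, the index of $a_1$ is positive in every round. The regret is therefore at least $nw/4\ge\frac14\sqrt{n/\log n}$.

The policy that always plays $a_0$ has regret $nw\,\mathbb Eu_+\le\sqrt n\,e^{-z^2/2}\le e^4$. $\square$

### C.2 Instances with a Nondegenerate Prior

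***Proof of Theorem 5.3(ii).*** Rescale so that $B=2$. Constants may depend on $d$ and the rescaled prior. Let $w=n^{-1/2}$ and
$$a_0=e_2,\qquad a_1=e_2+we_1,\qquad a_2=e_1 .$$
Fix a task $s$. Write $x,y$ for the first two coordinates of $\theta_{s,*}$, and let $g=|x-y|$.

**(1) A good policy.** Run the sign test for $x-y$ with budget $n$, using pairs of pulls $(a_2,a_0)$. If it reports a positive sign, play $a_2$ from then on. Otherwise, run the sign test for $x$ with budget $k=\lceil n^{1/3}\rceil$, using $a_2$. Then play $a_1$ or $a_0$ according to the reported sign. Stop whenever the horizon ends. Both tests have $\omega=O(\ell)$.

The first test cannot exhaust its budget within the horizon. So, outside an event of probability $O(n^{-3})$, the regret is at most
$$(g+2w|x|)J_n(g)+n(w|x|-g)_++(g+w|x|)J_k(x)+nw|x|\mathbf 1\{|x|\le\omega/\sqrt k\}.$$
The excluded event and the region $\|(x,y)\|>C\ell$ contribute $O(1)$ to the Bayes regret. On the remaining disc, the density of $(x,y)$ is bounded.

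Using (20) and $nw^2=1$, the first two terms integrate to $O(\log^{5/2}n)$. The last two integrate to $O(\ell^3\sqrt k+\ell^3\sqrt n/k)$. Hence $\mathcal{BR}^*\le Cmn^{1/6}\log^2n$.

**(2) HierTS rarely plays a clearly bad action.** Take $\tau=n^{-2}$, and let $\theta_{s,t}$ be the sampled parameter. With probability at least $1-2\tau$,
$$\Delta_{\theta_{s,*}}(A_{s,t})\le\langle\theta_{s,*}-\theta_{s,t},A_{s,*}-A_{s,t}\rangle\le2\sqrt\gamma\,\|A_{s,*}-A_{s,t}\|_{\hat\Sigma_{s,t}} .$$
By Markov's inequality, the gap is at least $1$ with probability at most $2\tau+16\gamma\,\mathbb E\|A_{s,t}\|^2_{\hat\Sigma_{s,t}}$. Let $N_2$ be the number of pulls of $a_2$ in task $s$. Summing over rounds and using Lemma A.1 gives
$$\mathbb E\big[N_2\mathbf 1\{y-x\ge1\}\big]\le C\log^2n. \tag{21}$$

**(3) HierTS cannot learn the sign of $x$.** For $\eta\in(0,1]$, let $\mathcal R$ be the event that
$$\|\mu_*-\mu_q\|\le1,\qquad\eta/2\le|x|\le\eta,\qquad2\le y\le3,$$
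and the other coordinates of $\theta_{s,*}$ lie in $[-1,1]$.

Let $\Theta$ be the list of all task parameters, and let $\Theta'$ be obtained by replacing $x$ with $-x$ in task $s$. On $\mathcal R$, the density of $\theta_{s,*}$ given $\mu_*$ and the other tasks lies between two positive constants. So $\mathbb P(\mathcal R)\ge c\eta$. The reflection preserves $\mathcal R$ and changes probabilities within it by at most a constant factor.

The trajectories of HierTS under $\Theta$ and $\Theta'$ have divergence
$$\mathrm{KL}(\Theta)\le2x^2\big(\mathbb E[N_2\mid\Theta]+nw^2\big).$$
By (21), $\mathbb E[\mathrm{KL}(\Theta)\mid\mathcal R]\le2\eta^2+C\eta\log^2n$. This is at most $1$ for $\eta=c'/\log^2n$ with $c'$ small enough.

On $\mathcal R$, the gaps of any action in task $s$ under $\Theta$ and $\Theta'$ sum to at least $w|x|$. By (6), the two expected regrets in task $s$ sum to at least $\frac14nw\eta\,e^{-\mathrm{KL}(\Theta)}$. Integrating over $\mathcal R$ and applying Jensen's inequality, the Bayes regret in task $s$ is at least
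$$c\,nw\eta^2\ge c''\sqrt n/\log^4n .$$
Summing over tasks completes the proof. $\square$

## D Limitations of this Work

The exponents of $n$ are sharp, but we have not optimized the dependence on $d$, on $\nu$ or on the logarithms. In Theorem 5.3(i), the power of $\log n$ grows with $d$ and the constant depends on the prior.

The competitive ratio includes an additive term $m$, so it does not distinguish instances whose optimal regret per task is far below one. The action sets in the lower bounds depend on the horizon, and we do not claim that one fixed action set attains these ratios.

The results assume a correctly specified Gaussian model, linear bandit feedback and a schedule fixed in advance. We make no claim for the semi-bandit setting of [1].
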